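\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{A Finite Blocklength Loss of Order $n^{1/4}$ for Energy Harvesting Channels at Corners of the Capacity-Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shenoy and Sharma bounded the logarithm of the maximal code size of an energy harvesting discrete memoryless channel by two expressions of the form $nC+r\sqrt n+O(\log n)$, and asked for matching bounds. We show that matching bounds of this form need not exist. We assume an infinite buffer, i.i.d.\ non-constant arrivals with an exponential moment, and a positive dispersion common to all optimal inputs. If the mean harvest is a corner of the capacity-cost function, the third order term is $-\Theta(n^{1/4})$. Otherwise it is $O(\log^3n)$. The loss at a corner persists when the encoder sees $O(\sqrt n)$ arrivals ahead. For a binary symmetric channel with an off symbol, we find its order for every sublinear look-ahead, and show that it drops to $O(\log n)$ when the decoder knows the arrivals.
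\end{abstract}

\section{Introduction}
A finite blocklength analysis describes how the largest code size $M^*(n,\varepsilon)$ grows with the blocklength $n$ at a fixed probability of error $\varepsilon$. For a discrete memoryless channel (DMC) of positive dispersion, $\log M^*(n,\varepsilon)$ is the sum of a linear term, a term of order $\sqrt n$ and an $O(\log n)$ remainder \cite{Str,PPV,TT}. Under regularity conditions, a cost constraint on the codewords preserves this form \cite{Hay,KV}. Larger corrections are known for exotic DMCs, whose dispersion is zero \cite{PPV}, and for some quantum channels \cite{SF}. These are gains, obtained by giving up a little mutual information for a more favourable variance.

An energy harvesting (EH) transmitter draws its energy from a buffer that is refilled at random. Its cost constraint is random, applies to every prefix of the codeword, and is revealed to the encoder over time. The decoder does not observe it. With an infinite buffer, none of this lowers the capacity \cite{OU,RSV}. Our question is whether it changes the form of the expansion.

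Yang \cite{Yang} studied the noiseless binary EH channel at finite blocklength. Fong, Tan and Yang \cite{FTY} achieved a backoff of $O(\sqrt{n\log n})$ for Gaussian channels and DMCs. Shenoy and Sharma \cite{SS} reduced this to $O(\sqrt n)$ and proved converses. Their Theorem 2, on the EH-DMC, is the closest result to ours. Its two bounds have different coefficients of $\sqrt n$ and logarithmic remainders, and its converse is expressed through the derivative of the capacity-cost function. The Gaussian bounds were refined in \cite{FTO,FYY} and extended to fading in \cite{DSS}, still with a gap at order $\sqrt n$. Look-ahead has been studied for throughput maximization with a finite battery \cite{ZYC}. We know of no published result that identifies the third order behaviour of an EH-DMC with random arrivals and an infinite buffer.

\subsection{Main Contributions}
We examine the case in which the derivative used in \cite{SS} does not exist. This happens, for instance, when antipodal signals are detected by hard decisions and the mean harvest equals the energy of one pulse. Under assumptions (A1) and (A2) of Section~\ref{model}, we prove that at every such corner
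\[
\log M^*(n,\varepsilon)=nC+r_\varepsilon\sqrt n-\Theta(n^{1/4}),
\]
with an explicit $r_\varepsilon$. Hence no refinement of the bounds in \cite{SS} can make them agree to within $O(\log n)$, or even $o(n^{1/4})$, on all channels that they cover. Under the same assumptions, corners are the only source of a polynomial third order term.

The exponent has a simple explanation. At a corner, the encoder must save about $\sqrt n$ units of energy by sending cheap symbols, and it cannot recover the full value of any excess that it saves. If it saves in portions of size $b$, the excess costs about $b$ nats. The decoder must also work out when the $\sqrt n/b$ portions were saved, at a cost of order one nat each. The sum $b+\sqrt n/b$ is smallest at $b=n^{1/4}$. This balance resembles the one between holding and fixed costs in impulse control \cite{HST}, and the second cost is a form of Gallager's protocol information \cite{Gal76}. Our main work is to show that no code avoids both costs, and to attain their sum without a logarithmic factor.

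The converse extends to encoders with sublinear look-ahead. For the antipodal example its order is tight throughout that range.

\section{Preliminaries}
\subsection{Basic notation}
Logarithms are natural unless a base is shown. Boldface letters denote sequences, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the $\ell_1$ norm. For a distribution $P$ and a function $f$, we write $Pf=\sum_xP(x)f(x)$. The letters $c$ and $K$ denote positive constants that depend only on the channel, its energy function, the law of the arrivals and $\varepsilon$. Those without subscripts may change from line to line. Asymptotic estimates are for $n$ sufficiently large.

\subsection{DMC with cost constraints}
Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$. Let $\Lambda:\mathcal X\to[0,\infty)$ be an energy function with $\Lambda(x_0)=0$ for some $x_0$. We delete unreachable outputs, and among inputs with identical rows we keep one of least energy. This changes none of the quantities studied below, so we may assume that the rows of $W$ are distinct.

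The capacity-cost function $C_D(a)=\max\{I(P;W):P\Lambda\le a\}$ is concave and non-decreasing. Fix $\mu>0$ and put $C=C_D(\mu)$. Let $\lambda_-\ge\lambda_+\ge0$ be the left and right derivatives of $C_D$ at $\mu$, and let $\Delta=\lambda_--\lambda_+$. We call $\mu$ a \emph{corner} if $\Delta>0$. Let $\Pi$ be the set of maximizers for $C_D(\mu)$, and define the conditional information variance
\[
V(P)=\sum_xP(x)\,\mathrm{Var}_{Y\sim W(\cdot|x)}\left[\log\frac{W(Y|x)}{PW(Y)}\right].
\]
We need the following form of the Kuhn--Tucker conditions, proved in Appendix~\ref{appA}.

\begin{lem}\label{kkt}
All $P\in\Pi$ have the same output distribution $Q^*$, which is strictly positive. The function $d(x)=D(W(\cdot|x)\|Q^*)$ satisfies
\begin{equation}\label{dx}
d(x)\le C+\lambda_+(\Lambda(x)-\mu)-\Delta(\mu-\Lambda(x))^+ .
\end{equation}
Equality holds on the support of every $P\in\Pi$, at some $x_-$ with $\Lambda(x_-)<\mu$, and, if $\lambda_+>0$, at some $x_+$ with $\Lambda(x_+)>\mu$. If $\lambda_->0$, then $P\Lambda=\mu$ for $P\in\Pi$. If $\Delta>0$, then $\Lambda=\mu$ on the support of every $P\in\Pi$.
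\end{lem}

In particular, $\mu$ is a corner whenever all symbols other than $x_0$ have energy $\mu$ and $d(x_0)<C$.

\subsection{Energy Harvesting DMC}\label{model}
The arrivals $E_1,E_2,\dots$ are i.i.d.\ and non-negative, with mean $\mu$ and variance $\sigma_E^2$. The buffer is infinite and initially empty. An encoder with \emph{look-ahead} $w\ge0$ chooses $X_k$ as a function of the message and $E_1,\dots,E_{k+w}$, subject to
\begin{equation}\label{eh}
\sum_{i\le k}\Lambda(X_i)\le\sum_{i\le k}E_i,\qquad 1\le k\le n,
\end{equation}
almost surely. The decoder sees only the channel output. Let $M_w^*(n,\varepsilon)$ be the largest number of messages at probability of error at most $\varepsilon$. The model of \cite{SS} is $M^*=M_0^*$. We prove achievability for the maximal and converses for the average probability of error, so the theorems hold under either criterion. We assume the following throughout.
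\begin{itemize}
\item[] (A1) $\sigma_E^2>0$, and $\E[e^{\theta E_1}]<\infty$ for some $\theta>0$.
\item[] (A2) $V(P)$ has the same value $V>0$ for all $P\in\Pi$.
\end{itemize}

Let $\beta$ be a standard Brownian motion and $Z$ an independent standard normal variable. Let $F$ be the distribution function of
\[
\sqrt V Z+\sigma_E\Big(\lambda_+\beta(1)+\Delta\min_{0\le t\le1}\beta(t)\Big),
\]
and put $r_\varepsilon=F^{-1}(\varepsilon)$. Since $V>0$, the density of $F$ is bounded, continuous and positive.

\begin{theo}\label{T1}
Assume (A1) and (A2), and fix $0<\varepsilon<1$.
\begin{enumerate}
\item If $\mu$ is a corner, then for all sufficiently large $n$,
\[
c\,n^{1/4}\le nC+r_\varepsilon\sqrt n-\log M^*(n,\varepsilon)\le Kn^{1/4}.
\]
\item If $\mu$ is not a corner, then $r_\varepsilon=\sqrt{V+\lambda_+^2\sigma_E^2}\,\Phi^{-1}(\varepsilon)$ and
\[
\log M^*(n,\varepsilon)=nC+r_\varepsilon\sqrt n+O(\log^3n).
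\]
\end{enumerate}
\end{theo}

Our example is the \emph{BSC with an off symbol}. Its inputs $+$ and $-$ have energy $1$ and pass through a binary symmetric channel with crossover probability $\alpha\in(0,\frac12)$. Its input $x_0$ has energy $0$ and produces a uniform binary output. For a look-ahead $w$, define
\begin{equation}\label{gdef}
\nu=2+\frac{w}{\sqrt n},\qquad g=n^{1/4}\,\frac{\log\nu}{\sqrt\nu}.
\end{equation}
Thus $g=\Theta(n^{1/4})$ for $w=O(\sqrt n)$, and $g=\Theta(n^{(1-a)/2}\log n)$ for $w=\lfloor n^a\rfloor$ with $\frac12<a<1$. If $w=o(n)$, then $g/\log n\to\infty$, as one sees by treating $\nu\le n^{1/4}$ and $\nu>n^{1/4}$ separately.

\begin{theo}\label{T2}
Assume (A1) and (A2), fix $0<\varepsilon<1$, and let $w=w(n)=o(n)$.
\begin{enumerate}
\item At every corner, $\log M_w^*(n,\varepsilon)\le nC+r_\varepsilon\sqrt n-cg$ for all sufficiently large $n$.
\item For the BSC with an off symbol and $\mu=1$, we have $\log M_w^*(n,\varepsilon)=nC+r_\varepsilon\sqrt n-\Theta(g)$.
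\item For the same channel and mean, if $w=0$ and the decoder is given the arrivals, the logarithm of the maximal code size is $nC+r_\varepsilon\sqrt n+O(\log n)$.
\end{enumerate}
\end{theo}

Achievability for Theorem~\ref{T1} is proved in Section~\ref{ach}, the converses in Sections~\ref{gen} and~\ref{conv}, and the remaining claims in Section~\ref{ex}.

\subsection{The energy walk}
Define
\[
R_k=\sum_{i\le k}(E_i-\mu),\qquad L_k=-\min_{0\le i\le k}R_i,\qquad \bar R_k=R_k+L_k,\qquad U_k=\sum_{i\le k}(\mu-\Lambda(X_i))^+ .
\]
Here $L_k$ is the largest deficit of the harvest so far, and $U_k$ is the energy saved by sending cheap symbols. Constraint \eqref{eh} gives $U_k\ge-R_k$. As $U$ is non-decreasing, every code has $U_k\ge L_k$. Doob's inequality gives $\E\max_{k\le t}R_k^2\le4\sigma_E^2t$, which we use without further mention. Put
\[
H=nC+\lambda_+R_n-\Delta L_n,\qquad \Psi_n(z)=\E\,\Phi\left(\frac{z-H}{\sqrt{nV}}\right).
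\]

\begin{lem}\label{walk}
\begin{enumerate}
\item $|\Psi_n(z)-F((z-nC)/\sqrt n)|\le K\log n/\sqrt n$ for all $z$.
\item For $1\le t\le n$, each of $L_t$ and $\bar R_t$ lies in any given interval of length $x$ with probability at most $K(x+\log n)/\sqrt t$.
\item $\Pr[L_n<x]\ge cx/\sqrt n$ for $n^{1/4}\le x\le\sqrt n$.
\end{enumerate}
\end{lem}
\begin{proof}
Under (A1), the Koml\'os--Major--Tusn\'ady theorem \cite{KMT} gives a coupling in which $\max_{k\le n}|R_k-\sigma_E\beta(k)|\le K\log n$ with probability at least $1-n^{-2}$. With the same probability, $\beta$ oscillates by at most $K\log n$ on each unit interval in $[0,n]$. Hence $R_t$, $L_t$ and $\bar R_t$ are within $K\log n$ of their Brownian counterparts, except with probability $2n^{-2}$. Part 1) follows because $\Phi$ is Lipschitz. The counterparts of $L_t$ and $\bar R_t$ both have the law of $\sigma_E\sqrt t\,|Z|$, which gives parts 2) and 3).
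\end{proof}
Strong approximation was used for finite blocklength bounds in \cite{DSS}.

\section{Finite Blocklength Achievability Bound for EH-DMC}\label{ach}
\subsection{Coding with a controller}
Fix $P^*\in\Pi$. A \emph{plan} is a sequence $\pi=(P_1,\dots,P_n)$ of input distributions of the form
\[
P_k=(1-p_k-q_k)P^*+p_k\delta_{x_-}+q_k\delta_{x_+},\qquad P_kW\ge Q^*/2,
\]
where $q_k=0$ if $\lambda_+=0$. A \emph{controller} chooses $P_k$ from the past inputs and the arrivals available to the encoder, and then $X_k$ is drawn from $P_k$. The resulting plan must lie in a fixed countable set, equipped with description lengths such that $\sum_\pi e^{-\len(\pi)}\le1$. Starting from a deterministic reserve $B_0\ge0$, the nominal buffer level is
\[
B_k=B_0+\sum_{i\le k}(E_i-\Lambda(X_i)).
\]
It is allowed to become negative.

\begin{lem}\label{code}
Let $\log n\le\Xi=o(\sqrt n)$. Suppose that a controller has $B_0\le K\Xi$, $\Pr[\min_kB_k<0]\le1/n$, and
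\begin{equation}\label{cost}
\E\Big[\len(\pi)+\sum_k\|P_kW-Q^*\|^2+\frac1{\sqrt n}\sum_k(p_k+q_k)+\lambda_+B_n^++\Delta(U_n-L_n)^+\Big]\le K\Xi .
\end{equation}
Then there is a code with maximal probability of error at most $\varepsilon$ and $\log M\ge nC+r_\varepsilon\sqrt n-O(\Xi)$. It uses $n+O(\Xi)$ slots, and only $n$ if $B_0=0$.
\end{lem}
\begin{proof}
\emph{Saving phase.} If $B_0>0$, first send $x_0$ for $O(\Xi)$ slots, as in save and transmit \cite{OU,SS}. By the Chernoff bound, this collects $B_0$ except with probability $1/n$. The decoder ignores these slots.

\emph{Transmit phase.} Give each message an independent sequence $\omega$ of $n$ i.i.d.\ uniform variables on $[0,1]$. Let $x_k(\omega,\pi)$ be the $\omega_k$-quantile of $P_k$ in a fixed order on $\mathcal X$. The encoder runs the controller and sends $X_k=x_k(\omega,\pi)$. If it ever lacks the energy, it sends $x_0$ from then on. This enforces \eqref{eh} and has probability at most $2/n$, so we analyse the unmodified process.

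The decoder weights plans by description length, as in \cite{BC}. It looks for a unique message with
\[
\sum_\pi e^{-\len(\pi)}\prod_{k}\frac{W(Y_k|x_k(\omega,\pi))}{P_kW(Y_k)}>nM .
\]
For a wrong message the left side has mean at most $1$. For the true message we keep only the term of the realized plan. With $M=\lfloor e^\gamma\rfloor$, the average probability of error is therefore at most
\begin{equation}\label{err}
\Pr[S\le\gamma+\log n+\len(\pi)]+\frac3n,\qquad S=\sum_k\log\frac{W(Y_k|X_k)}{P_kW(Y_k)}.
\end{equation}

Given the arrivals and $\omega$, the summands of $S$ are independent and uniformly bounded. Let $\bar S$ and $nV_n$ be the conditional mean and variance of $S$. By the Berry--Esseen theorem, the conditional probability of $S\le z$ is at most
\begin{equation}\label{be}
\Phi\Big(\frac{z-\bar S}{\sqrt{nV}}\Big)+K|V_n-V|+\frac K{\sqrt n}.
\end{equation}
(The bound is trivial if $V_n<V/2$.)

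Let $v(x)$ be the variance of $\log(W(Y|x)/Q^*(Y))$ under $W(\cdot|x)$. The $k$th summand has variance $v(X_k)+O(p_k+q_k)$, and $P_kv=V+O(p_k+q_k)$. The terms $v(X_k)-P_kv$ are bounded martingale differences. Hence $\E|V_n-V|\le K\Xi/\sqrt n$.

Next, $\bar S=\sum_kd(X_k)+\sum_k\varphi_k(X_k)$, where $\varphi_k(x)=\sum_yW(y|x)\log(Q^*(y)/P_kW(y))$. We have $|\varphi_k|\le K\|P_kW-Q^*\|$ and $|P_k\varphi_k|=D(P_kW\|Q^*)\le K\|P_kW-Q^*\|^2$. Splitting off the martingale part gives $\E|\sum_k\varphi_k(X_k)|\le K\Xi$. Every symbol used attains equality in \eqref{dx}, so
\[
H-\sum_kd(X_k)=\lambda_+(B_n-B_0)+\Delta(U_n-L_n).
\]
Thus $\E(H-\bar S)^+\le K\Xi$. By \eqref{be} and the Lipschitz property of $\Phi$, \eqref{err} is at most $\Psi_n(\gamma)+K\Xi/\sqrt n$.

Take $\gamma=nC+r_\varepsilon\sqrt n-K_1\Xi$ with $K_1$ large. By Lemma~\ref{walk}, some codebook has average probability of error at most $\varepsilon-1/\sqrt n$. By Markov's inequality, at least $M/\sqrt n$ of its messages have probability of error at most $\varepsilon$. We keep those messages.
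\end{proof}

Shortening the transmit phase by $O(\Xi)$ slots costs $O(\Xi)$ nats. It therefore suffices to construct controllers with $\Xi=n^{1/4}$ at a corner and $\Xi=\log^3n$ elsewhere. Both will have $p_k+q_k=o(1)$ uniformly, which ensures $P_kW\ge Q^*/2$. By the Cauchy--Schwarz inequality, the second and third terms in \eqref{cost} are together at most $K(1+\sum_k(p_k+q_k)^2)$.

In both controllers $P_k$ is measurable with respect to $\mathcal F_{k-1}$, where $\mathcal F_k=\sigma(E_i,X_i:i\le k)$. Write
\[
B_k-B_{k-1}=\mu-P_k\Lambda+\xi_k,\qquad \xi(t,k)=\sum_{t<i\le k}\xi_i .
\]
By (A1), $\E[e^{\theta\xi_k}|\mathcal F_{k-1}]\le e^{K\theta^2}$ for $|\theta|\le c$. The maximal inequality with $\theta=\pm c/\sqrt\ell$ gives
\begin{equation}\label{tail}
\Pr\Big[\max_{t\le k\le t+\ell}|\xi(t,k)|\ge x\,\Big|\,\mathcal F_t\Big]\le Ke^{-cx/\sqrt\ell}.
\end{equation}
Let $\kappa$ be a sufficiently large constant times $\log n$. Then, except with probability $n^{-6}$,
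\begin{equation}\label{om1}
|\xi(t,k)|\le\kappa\sqrt{k-t}\qquad\text{for all }0\le t<k\le n .
\end{equation}

\subsection{Saving and spending at a corner}
Let $\Delta>0$. Inspecting the buffer on a single time grid would call for a safety margin with a logarithmic factor. We instead use nested grids, of which the finer ones rarely intervene. Put
\[
J=\lceil\tfrac12\log_2n\rceil,\qquad j_0=\lceil J/2\rceil,\qquad B_0=b=2^{J/2},\qquad h_j=b\,2^{-(J-j)/3}\quad(j_0\le j\le J).
\]
Then $b=\Theta(n^{1/4})$, $\sum_jh_j\le Kb$ and $h_j2^{-j/2}=2^{(J-j)/6}$.

\emph{Saving.} For $j_0\le j\le J$ and a multiple $t\in[0,n)$ of $2^j$, call the pair $(j,t)$ \emph{active} if $B_t<h_j$. An active pair contributes $2h_j/2^j$ to the saving rate $s_k$ in each slot $k\in(t,t+2^j]$. Set $p_k=s_k/(\mu-\Lambda(x_-))$. Whichever pairs are active, $s_k\le\sum_j2h_j2^{-j}\le K2^{-J/6}=o(1)$.

\emph{Spending.} Let $n_i=\lfloor n^{1-i/5}\rfloor$ for $0\le i\le3$, let $n_4=0$, and let $t_i=n-n_i$. Put $G_0=0$. If $\lambda_+>0$, put
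\[
G_i=\min\big\{\lfloor(B_{t_i}-b-\kappa\sqrt{n_i})^+\rfloor,\ \lceil3\kappa\sqrt{n_{i-1}}\rceil\big\},\qquad i=1,2,3,
\]
and set $q_k=G_i/((n_i-n_{i+1})(\Lambda(x_+)-\mu))$ for $t_i<k\le t_{i+1}$. If $\lambda_+=0$, all $G_i$ and $q_k$ are zero. The cap on $G_i$ gives $q_k=o(1)$ and
\begin{equation}\label{qsum}
\sum_kq_k^2\le K\kappa^2n^{1/5}\le b .
\end{equation}

By Lemma~\ref{kkt}, the drift of $B$ in slot $k$ is $s_k-q_k(\Lambda(x_+)-\mu)$, and $U$ grows only when $x_-$ is sent. The process $\exp\sum_{t<i\le k}(\one\{X_i=x_-\}-2p_i)$ is a supermartingale in $k$. Hence, except with probability $n^{-6}$,
\begin{equation}\label{om2}
U_k-U_t\le2\sum_{t<i\le k}s_i+\kappa\qquad\text{for all }0\le t<k\le n .
\end{equation}
Let $\Omega$ be the event that \eqref{om1} and \eqref{om2} hold. Every term in \eqref{cost} will be at most $K(n+\sum_iE_i)$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $o(1)$ to the expectation.

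\subsection{Lower bound derivation at a corner}
\emph{Step 1: no pair is activated once spending starts.} Suppose that $G_i>0$ and $k\ge t_i$. Let $i'\le3$ be the largest index with $t_{i'}\le k$ and $G_{i'}>0$. On $\Omega$,
\[
B_k\ge B_{t_{i'}}-G_{i'}-\kappa\sqrt{n_{i'}}\ge b .
\]
Compare our process with the one driven by the same arrivals and the same $\omega$, but with all $G_i=0$. The two agree until spending starts. After that, on $\Omega$, ours has neither an active pair nor a negative buffer level. In Steps 2--4 we may therefore assume that there is no spending.

\emph{Step 2: outage.} Let $j_0\le j\le J$, let $t$ be a multiple of $2^j$ with $B_t\ge0$, and let $t'\in\{t+2^{j-1},t+2^j\}$ with $t'\le n$. Then
\begin{equation}\label{key}
B_{t'}\ge\max(B_t,h_j)+\xi(t,t').
\end{equation}
Indeed, either $B_t\ge h_j$, or $(j,t)$ is active and contributes a total drift of at least $h_j$ by time $t'$. Since $2^{(J-j_0)/6}=\Theta(n^{1/24})$, we have $\kappa2^{j_0/2}\le h_{j_0}/2$. By \eqref{om1} and induction, $B_t\ge h_{j_0}/2$ at all multiples of $2^{j_0}$, and $B_k\ge0$ in between. So the outage probability is $O(n^{-6})$.

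\emph{Step 3: counting active pairs.} For $u\le t$ we have $B_t-B_u\ge R_t-R_u$. In the absence of outage this gives $B_t\ge\bar R_t$. By Lemma~\ref{walk}, $\E[e^{-cB_t/x};B_t\ge0]\le Kx/\sqrt t$ for $x\ge b$ and $t\ge1$. Summing over the multiples $t\in[0,n)$ of $2^j$ gives
\begin{equation}\label{occ}
\sum_t\E[e^{-cB_t/x};B_t\ge0]\le1+Kx\sqrt n\,2^{-j}.
\end{equation}

For $j_0\le j\le\lceil\log_2n\rceil$ and a multiple $t$ of $2^j$, call $(j,t)$ \emph{marked} if some active $(j',t')$ has $j'\le j$ and $t\le t'<t+2^j$. For $j\ge J$, marking requires $B_{t'}<b\le2^{j/2}$ for such a $t'$. By \eqref{tail}, its probability given $\mathcal F_t$ is at most $K\exp(-cB_t2^{-j/2})$. By \eqref{occ} and Step 2,
\begin{equation}\label{coarse}
\E[\text{number of marked pairs at scale }j]\le K(1+\sqrt n\,2^{-j/2}),\qquad j\ge J.
\end{equation}

Let $A_j$ be the number of active pairs at scale $j$. By \eqref{coarse}, $\E A_J\le Kb$. Now let $j_0<j\le J$. No pair is active at time $0$, and every positive multiple $t'$ of $2^{j-1}$ has the form used in \eqref{key}. If $B_t\ge0$ and $(j-1,t')$ is active, then
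\[
\xi(t,t')\le h_{j-1}-\max(B_t,h_j)\le-c(B_t+h_j).
\]
Given $\mathcal F_t$, this has probability at most $Ke^{-cB_t/b}\exp(-c2^{(J-j)/6})$. Using \eqref{occ} and $\sqrt n\le2^J$, we get
$\E A_{j-1}\le Kb\,2^{J-j}\exp(-c2^{(J-j)/6})+O(n^{-5})$. Consequently
\begin{equation}\label{fine}
\E A_j\le Kb\,4^{-(J-j)},\qquad j_0\le j\le J .
\end{equation}

\emph{Step 4: description length and saving rates.} The marked pairs form a binary tree under inclusion of dyadic intervals; we always include the root $(\lceil\log_2n\rceil,0)$. Traverse it depth first, writing three bits per node to indicate whether it is active and which children it has. Append $G_1,G_2,G_3$ in $O(\log n)$ bits. This is a prefix-free description of the plan. An active pair at scale $j$ marks $J-j$ pairs at scales below $J$. So \eqref{coarse} and \eqref{fine} give $\E\len(\pi)\le Kb$.

Intervals of the same scale are disjoint. Minkowski's inequality and \eqref{fine} therefore give
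\[
\Big(\E\sum_ks_k^2\Big)^{1/2}\le\sum_j\big(4h_j^22^{-j}\,\E A_j\big)^{1/2}\le K\sqrt b\sum_j2^{-5(J-j)/6}\le K\sqrt b .
\]
Together with \eqref{qsum}, this bounds the first three terms of \eqref{cost} by $Kb$.

\emph{Step 5: excess saving.} We return to the process with spending, on $\Omega$. If no pair is active, then $U_n=0$. Otherwise let $t$ be the last time at which a pair is active. By Step 1, $B_t=b+R_t+U_t<b$, so $U_t<L_n$. At most one active pair of each scale covers slots after $t$. By \eqref{om2}, $U_n-L_n\le4\sum_jh_j+\kappa\le Kb$.

\emph{Step 6: unspent energy.} Let $\lambda_+>0$. On $\Omega$, for $0\le i\le3$,
\[
B_{t_{i+1}}\le\max(b,B_{t_i}-G_i)+2\sum_jh_j+\kappa\sqrt{n_i}.
\]
To see this, start from the last time in $[t_i,t_{i+1})$ at which a pair is active, or from $t_i$ if there is none. If $i=0$, or if the cap on $G_i$ is not binding, we obtain $B_{t_{i+1}}\le Kb+2\kappa\sqrt{n_i}$. For $i\le2$ this is less than $3\kappa\sqrt{n_i}$, so the next cap is not binding. By induction, $B_n\le Kb+2\kappa n^{1/5}\le Kb$.

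Thus Lemma~\ref{code} applies with $\Xi=n^{1/4}$, which proves achievability in Theorem~\ref{T1}, part 1).

\subsection{Points of differentiability}
Let $\Delta=0$. Split the $n$ slots into $O(\log n)$ consecutive blocks of lengths $\ell_i\ge\log^3n$, such that the first and last lengths are $O(\log^3n)$ and adjacent lengths have bounded ratio. Doubling the lengths from both ends gives such a partition. Put $\ell_i=0$ for indices outside the partition, let $a_i=\kappa(\sqrt{\ell_i}+\sqrt{\ell_{i+1}})$, and take $B_0=a_0$.

At the start of block $i$, with buffer level $B$, let $G_i=\lceil a_i-B\rceil$, clipped to the integers of magnitude at most $K_2\kappa\sqrt{\ell_i}$. If $G_i\ge0$, use $p_k=G_i/(\ell_i(\mu-\Lambda(x_-)))$ throughout the block. If $G_i<0$ and $\lambda_+>0$, use $q_k=|G_i|/(\ell_i(\Lambda(x_+)-\mu))$. All other $p_k,q_k$ are zero. The drift per slot equals $G_i/\ell_i$ if $\lambda_+>0$, and is at least $G_i^+/\ell_i$ otherwise.

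Assume \eqref{om1} and take $K_2$ large. By induction, clipping does not affect the plan, block $i$ ends with a buffer level of at least $a_i-\kappa\sqrt{\ell_i}$, and, if $\lambda_+>0$, with at most $a_i+\kappa\sqrt{\ell_i}+1$. So block $i$ starts with $B\ge\kappa\sqrt{\ell_i}$, and within it $B_k\ge\min(B,a_i)-\kappa\sqrt{\ell_i}\ge0$.

Each block contributes $O(\log n)$ to $\len(\pi)$ and $O(\kappa^2)$ to $\sum_k(p_k+q_k)^2$. Both $B_0$ and $\lambda_+\E B_n^+$ are $O(\log^{5/2}n)$. Lemma~\ref{code} applies with $\Xi=\log^3n$, which proves achievability in Theorem~\ref{T1}, part 2).

\section{Converse Theorems}\label{gen}
The meta-converse in \cite[Theorem 3]{SS} tests joint laws that include the arrivals, so it remains valid for a decoder that knows them. By Theorem~\ref{T2}, part 3), it cannot detect the $n^{1/4}$ term in our example. We need a bound that charges for the dependence of the codeword on the arrivals.

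\subsection{A converse for an uninformed decoder}
The following bound combines the Verd\'u--Han argument \cite{VH} with a Bhattacharyya estimate of the kind used for the cutoff rate \cite{Gal}.

\begin{theo}\label{T3}
Consider a code with $M$ messages, codewords $\mathbf x(m,\mathbf E)$ and average probability of error at most $\varepsilon$. For each $m$, let $\mathcal A_m$ be a measurable set of arrival sequences. With $\mathbf E'$ an independent copy of $\mathbf E$, put
\[
\zeta_m=\E\Big[\one\{\mathbf E,\mathbf E'\in\mathcal A_m\}\sum_{\mathbf y}\sqrt{W^n(\mathbf y|\mathbf x(m,\mathbf E))\,W^n(\mathbf y|\mathbf x(m,\mathbf E'))}\Big].
\]
Then for every distribution $Q$ on $\mathcal Y^n$ and every $\vartheta\ge0$,
\[
\varepsilon\ge\min_m\left\{\Pr\Big[\log\frac{W^n(\mathbf Y|\mathbf X)}{Q(\mathbf Y)}\le\log\frac M{n^2}+\vartheta\one_{\mathcal A_m}\,\Big|\,m\Big]-\sqrt{e^{\vartheta}\zeta_m}\right\}-\frac2n .
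\]
\end{theo}
\begin{proof}
Let $Q_m(\mathbf y)=\E W^n(\mathbf y|\mathbf x(m,\mathbf E))$, and let $\mathcal D_m$ be the decoding set of $m$. We have
$Q_m[Q_m/Q\le M/n]\le Q_m(\mathcal D_m^c)+(M/n)Q(\mathcal D_m)$.
Averaging over $m$ shows that $Q_m[Q_m/Q\le M/n]\le\varepsilon+1/n$ for some $m$. Fix this $m$, and let $\iota=\log(W^n(\mathbf Y|\mathbf X)/Q_m(\mathbf Y))$. Then $\Pr[\iota<-\log n]\le1/n$. On $\{\iota\le\vartheta\}$ we have $W^n\le\sqrt{e^\vartheta Q_mW^n}$, so the Cauchy--Schwarz inequality gives
\[
\Pr[\iota\le\vartheta,\ \mathbf E\in\mathcal A_m]\le e^{\vartheta/2}\sum_{\mathbf y}\sqrt{Q_m(\mathbf y)}\;\E\Big[\one_{\mathcal A_m}\sqrt{W^n(\mathbf y|\mathbf X)}\Big]\le\sqrt{e^\vartheta\zeta_m}.
\]
Outside these two events, $\iota\ge\vartheta\one_{\mathcal A_m}-\log n$. There the event in the theorem implies $Q_m(\mathbf Y)/Q(\mathbf Y)\le M/n$.
\end{proof}

\subsection{Tracking the energy deficit}
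We next show that every encoder either saves too much or saves unpredictably.

\begin{lem}\label{track}
Let $w=o(n)$ and let $g$ be as in \eqref{gdef}. There is a constant $c_0>0$ with the following property for all large $n$. Let $(U_k)_{k\le n}$ be any non-decreasing process such that $U_k\ge L_k$ and $U_k$ is a function of $E_1,\dots,E_{k+w}$. Then at least one of the following holds.
\begin{enumerate}
\item $\Pr[U_n-L_n\ge g]\ge c_0$.
\item There is an event $\mathcal A$, determined by the arrivals, with $\Pr[\mathcal A]\ge1/4$, such that for every deterministic sequence $(f_k)$,
\[
\Pr\big[\mathcal A,\ \max_{k\le n}|U_k-f_k|\le g\big]\le e^{-c_0g}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\ell=\lceil K_0\nu\sqrt n\rceil$, where $K_0\ge1$ will be chosen below. The constants that appear before that choice do not depend on it. Note that $w\le\ell=o(n)$ and $\sqrt\ell\ge n^{1/4}$. Using the infinite arrival sequence, define
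\[
\tau_0=0,\qquad \tau_{i+1}=\min\{k\ge\tau_i+2\ell:\bar R_k=0\}.
\]
These stopping times are almost surely finite, and they cut the reflected walk $\bar R$ into i.i.d.\ cycles. Cycle $i$ starts at $\tau_i$.

\emph{Many cycles fit into the block.} If $\tau_1>2\ell+t$, then $R$ falls by less than $\bar R_{2\ell}$ from its value at time $2\ell$ during the next $t$ steps. By Lemma~\ref{walk}, part 2), this has probability at most $K(\E\bar R_{2\ell}+\log n)/\sqrt t\le K\sqrt{\ell/t}$ for $1\le t\le n$. So $\E\min(\tau_1,n)\le K\sqrt{\ell n}$. Take $N=\lfloor c_1\sqrt{n/\ell}\rfloor$ with $c_1$ small. Markov's inequality, applied to the sum of the $N$ truncated cycle lengths, gives $\Pr[\tau_N\le n]\ge3/4$.

Call cycle $i$ \emph{receding} if $\bar R_k\ge\sqrt\ell$ for $\tau_i+\ell\le k\le\tau_i+2\ell$. By Donsker's theorem this has probability at least some constant $p_0>0$. Since $N\to\infty$, Chebyshev's inequality gives
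\begin{equation}\label{many}
\Pr[\tau_N\le n\text{ and at least }3p_0N/4\text{ of the cycles }i<N\text{ are receding}]\ge1/2 .
\end{equation}
Call cycle $i$ \emph{tight} if $\tau_i+\ell\le n$ and $U_{\tau_i+\ell}-L_{\tau_i+\ell}<g$. Let $\mathcal A$ be the event that at least $p_0N/2$ of the cycles $i<N$ are tight.

\emph{Tight cycles are unpredictable.} Fix $(f_k)$. Let $\mathcal H_i$ be the event that $\tau_i+\ell\le n$ and $|L_{\tau_i+\ell}-f_{\tau_i+\ell}|\le2g$. It is determined by the arrivals up to $\tau_{i+1}$. Given the arrivals up to $\tau_i$, the number $f_{\tau_i+\ell}-L_{\tau_i}$ is fixed, while $L_{\tau_i+\ell}-L_{\tau_i}$ has the law of $L_\ell$. By Lemma~\ref{walk}, part 2), the conditional probability of $\mathcal H_i$ is at most
\[
\frac{K_3g}{\sqrt\ell}\le\frac{K_3\log\nu}{\nu\sqrt{K_0}}\le\frac{K_3}{\sqrt{K_0\nu}} .
\]
Choose $K_0$ so that $(K_3/\sqrt{K_0})^{p_0/2}\le1/2$. If $\mathcal A$ occurs and $\max_k|U_k-f_k|\le g$, then at least $p_0N/2$ of the events $\mathcal H_i$ occur. A union bound over sets of indices bounds the probability of this by
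\[
2^N\big(K_3/\sqrt{K_0\nu}\big)^{p_0N/2}\le\nu^{-p_0N/4}\le e^{-cg}.
\]
So alternative 2) holds if $\Pr[\mathcal A]\ge1/4$.

\emph{Other cycles risk a lasting excess.} Suppose that $\Pr[\mathcal A]<1/4$. Call cycle $i$ \emph{loose} if $\tau_i+\ell\le n$ and it is receding but not tight. By \eqref{many}, the expected number of loose cycles $i<N$ is at least $p_0N/16$. Since $w\le\ell$, looseness is determined by the arrivals up to $\tau_i+2\ell$.

Let $\mathcal E_i$ be the event that $R_k>R_{\tau_i+2\ell}-\sqrt\ell$ throughout the $n$ steps after $\tau_i+2\ell$. It is independent of those arrivals. By Lemma~\ref{walk}, part 3), it has probability at least $c\sqrt{\ell/n}$. If cycle $i$ is loose and $\mathcal E_i$ occurs, then $\bar R_k>0$ for $\tau_i+\ell\le k\le n$. Hence $L_n=L_{\tau_i+\ell}$, and so $U_n-L_n\ge g$. Also $\tau_i\le n<\tau_{i+1}$, so this can happen for at most one $i$. Summing over $i$,
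\[
\Pr[U_n-L_n\ge g]\ge c\sqrt{\ell/n}\;p_0N/16\ge c_0 .\qedhere
\]
\end{proof}

\section{Finite Blocklength Converse Bound for EH-DMC}\label{conv}
Fix a code and a message. Let $\hat P$ be the type of $\mathbf X=\mathbf x(m,\mathbf E)$, and now put
\[
S=\sum_k\log\frac{W(Y_k|X_k)}{\hat PW(Y_k)},\qquad \Gamma=H-nI(\hat P;W),\qquad \rho=\frac{|R_n|+L_n}{\sqrt n}.
\]
The following lemma, proved in Appendix~\ref{appB}, covers codewords of every type.

\begin{lem}\label{gauss}
Under \eqref{eh}, $\Gamma\ge\Delta(U_n-L_n)\ge0$. For every real $z$, with $u=(z-H)/\sqrt{nV}$,
\[
\Pr[S\le z\,|\,m,\mathbf E]\ge\Phi\Big(u+\frac{\Gamma}{4\sqrt{nV}}\Big)-\frac{K(1+u^2+\rho^2)}{\sqrt n}.
\]
\end{lem}

Following the use of mixtures in \cite{Hay,TT}, let $Q$ be the uniform mixture of $(PW)^n$ over all types $P$ of length $n$. Then $\log(W^n(\mathbf Y|\mathbf X)/Q(\mathbf Y))\le S+|\mathcal X|\log(n+1)$. Suppose that $|\gamma-nC-r_\varepsilon\sqrt n|\le\sqrt n$, that $0\le\vartheta\le\sqrt n$, and that
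\begin{equation}\label{big}
\log M\ge\gamma+(|\mathcal X|+2)\log(n+1).
\end{equation}
Apply Theorem~\ref{T3}, and Lemma~\ref{gauss} with $z=\gamma+\vartheta\one_{\mathcal A_m}$. Since $\E[u^2+\rho^2]\le K$, some message $m$ satisfies
\begin{equation}\label{master}
\varepsilon\ge\E\,\Phi\Big(\frac{\gamma-H+T_m}{\sqrt{nV}}\Big)-\sqrt{e^\vartheta\zeta_m}-\frac K{\sqrt n},\qquad T_m=\frac\Delta4(U_n-L_n)+\vartheta\one_{\mathcal A_m}\ge0 .
\end{equation}

First take all $\mathcal A_m$ empty and $\gamma=nC+r_\varepsilon\sqrt n+K_4\log n$. Then \eqref{master} gives $\varepsilon\ge\Psi_n(\gamma)-K/\sqrt n$, which contradicts Lemma~\ref{walk} for large $K_4$. Therefore
\begin{equation}\label{weak}
\log M\le nC+r_\varepsilon\sqrt n+O(\log n).
\end{equation}
This completes Theorem~\ref{T1}, part 2). The bound \eqref{weak} also holds when the decoder knows the arrivals. Indeed, Theorem~\ref{T3} with empty $\mathcal A_m$ then follows by applying the first inequality of its proof conditionally on $\mathbf E$ and averaging.

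Now let $\Delta>0$ and $w=o(n)$. Apply Lemma~\ref{track} to the process $U$ of each message. Take $\mathcal A_m$ empty if alternative 1) holds, and $\mathcal A_m=\mathcal A$ otherwise. Since the rows of $W$ are distinct,
\[
z_0=\max_{x\ne x'}\sum_y\sqrt{W(y|x)W(y|x')}<1 .
\]
The increments of $U$ lie in $[0,\mu]$. If the processes $U$ of two codewords differ by more than $g$ at some time, the codewords differ in more than $g/\mu$ positions. The sum over $\mathbf y$ in $\zeta_m$ is then at most $z_0^{g/\mu}$, and it is always at most $1$. Condition on $\mathbf E'$ and take the process $U$ of $\mathbf x(m,\mathbf E')$ as $(f_k)$. This gives
\[
\zeta_m\le z_0^{g/\mu}+e^{-c_0g}\le2e^{-c_2g},\qquad 0<c_2\le1 .
\]
Choose $\vartheta=c_2g/2$. Since $g/\log n\to\infty$, we have $\sqrt{e^\vartheta\zeta_m}\le1/n$.

Under either alternative, $\Pr[T_m\ge c_3g]\ge c_3$ for a constant $c_3>0$. By Chebyshev's inequality, the event that $T_m\ge c_3g$ and $|\gamma-H|\le K\sqrt n$ has probability at least $c_3/2$. On it, adding $T_m$ raises the value of $\Phi$ in \eqref{master} by at least $cg/\sqrt n$. Hence
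\[
\varepsilon\ge\Psi_n(\gamma)+\frac{c_4g-K}{\sqrt n},
\]
where $c_4>0$ does not depend on $\gamma$ in the permitted range. Take $\gamma=nC+r_\varepsilon\sqrt n-\delta g$. By Lemma~\ref{walk}, $\Psi_n(\gamma)\ge\varepsilon-K(\delta g+\log n)/\sqrt n$. For a small constant $\delta>0$ the last two inequalities are incompatible, so \eqref{big} fails. Thus
\[
\log M_w^*(n,\varepsilon)\le nC+r_\varepsilon\sqrt n-\delta g/2 .
\]
This proves Theorem~\ref{T2}, part 1). The case $w=0$ completes Theorem~\ref{T1}.

\section{The BSC with an Off Symbol}\label{ex}
Put $C_0=\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)$. The output entropy is at most $\log 2$, so $I(P;W)\le(1-P(x_0))C_0$, with equality when $P(+)=P(-)$. Hence $C_D(a)=C_0\min(a,1)$. At $\mu=1$ the optimal input is unique, $x_-=x_0$, and
\[
C=\lambda_-=C_0,\qquad\lambda_+=0,\qquad V=\alpha(1-\alpha)\log^2\frac{1-\alpha}\alpha .
\]
The law $F$ is that of $\sqrt VZ-C\sigma_E|Z'|$, for independent standard normal $Z,Z'$. In particular $r_\varepsilon=0$ at $\varepsilon=\frac12+\frac1\pi\arctan(C\sigma_E/\sqrt V)$, and there $\log M^*(n,\varepsilon)=nC-\Theta(n^{1/4})$.

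To finish Theorem~\ref{T2}, we apply Lemma~\ref{code} with $B_0=0$ and $p_k\in\{0,1\}$. Call slot $k$ \emph{silent} if $p_k=1$. Here $P_kW=Q^*$ always, $\sum_kp_k=U_n$, and $B_k=R_k+U_k$. The buffer does not decrease in a silent slot. So there is no outage provided that $U_k\ge L_k$ in every non-silent slot. Since $\E L_n\le K\sqrt n$, condition \eqref{cost} reduces to $\E[\len(\pi)+(U_n-L_n)^+]\le K\Xi$.

\subsection{Effect of look-ahead}
For $w\le\sqrt n$, achievability follows from Theorem~\ref{T1}. Let $w>\sqrt n$, so that $\nu=\Theta(w/\sqrt n)$. Split time into blocks of $w$ slots, and put $\hat g=\lceil g\rceil$ and $k_i=\lceil L_{\min(iw,n)}/\hat g\rceil$. The encoder knows $k_i$ throughout block $i$. It makes slot $k$ of that block silent exactly when $U_{k-1}<\hat gk_i$. There is no outage, $U_n\le L_n+\hat g$, and the sequence $(k_i)$ determines the plan.

Mark each dyadic group of blocks during which $L$ increases. A group of $2^j$ blocks starting at time $t\ge1$ is marked only if $R$ falls below $R_t-\bar R_t$ within it. By independence and Lemma~\ref{walk}, part 2), this has probability at most $K\sqrt{2^jw/t}$. Summing over $t$ and $j$ shows that the tree of marked groups has expected size $O(\sqrt{n/w})$.

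Describe this tree as before. For each marked block, divide $k_i-k_{i-1}$ by $\lceil\nu\rceil$, and write the quotient in unary and the remainder in binary. Then
\[
\E\len(\pi)\le K\sqrt{\frac nw}\log\nu+\frac{K\sqrt n}{g\nu}\le Kg .
\]
Lemma~\ref{code} with $\Xi=g$ completes Theorem~\ref{T2}, part 2).

\subsection{Effect of informing the decoder}
Make slot $k$ silent exactly when $U_{k-1}<L_k$. This rule needs no look-ahead, causes no outage, and gives $U_n\le L_n+1$. A decoder that knows the arrivals knows the plan. It can use that single term in the metric of Lemma~\ref{code}, with $\len(\pi)=0$. The proof of the lemma then applies with $\Xi=\log n$. Together with \eqref{weak}, this proves Theorem~\ref{T2}, part 3).

\section{Discussion of Results and Conclusion}
Under (A1) and (A2), a two-term expansion describes the EH-DMC up to a polylogarithmic error if and only if the capacity-cost function is differentiable at the mean harvest. At a corner its error has order exactly $n^{1/4}$, and seeing $O(\sqrt n)$ arrivals ahead does not change that order. For the BSC with an off symbol, the loss is due to the decoder not knowing when the transmitter is silent.

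We have not determined the constant in front of $n^{1/4}$. Assumption (A1) is stronger than the finite variance required in \cite{SS}. Assumption (A2) excludes channels of zero dispersion and channels whose optimal inputs have different variances. Removing these assumptions, and finding the effect of look-ahead at every corner, are left open.

\appendices
\section{Proof of Lemma \ref{kkt}}\label{appA}
Let $\lambda\in[\lambda_+,\lambda_-]$ and $P^*\in\Pi$. By concavity of $C_D$, every input distribution $P$ satisfies
\[
I(P;W)-\lambda P\Lambda\le C-\lambda\mu\le I(P^*;W)-\lambda P^*\Lambda .
\]
So $P^*$ maximizes the left side, and $\lambda(P^*\Lambda-\mu)=0$. With $Q^*=P^*W$, the Kuhn--Tucker conditions \cite[Ch.~4]{Gal} give
\begin{equation}\label{kt}
d(x)\le C+\lambda(\Lambda(x)-\mu)\qquad\text{for all }x,
\end{equation}
with equality on the support of $P^*$. In particular $d$ is finite, so $Q^*>0$. The identity
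\begin{equation}\label{gold}
I(P;W)=Pd-D(PW\|Q^*)
\end{equation}
and \eqref{kt} show that $PW=Q^*$ for all $P\in\Pi$. Inequality \eqref{dx} is the smaller of the bounds \eqref{kt} for $\lambda_+$ and $\lambda_-$. If $\Delta>0$, equality in both forces $\Lambda(x)=\mu$.

Conversely, if some $\lambda\ge0$ satisfies \eqref{kt}, then \eqref{gold} gives $C_D(a)\le C+\lambda(a-\mu)$ for all $a\ge0$, so $\lambda\in[\lambda_+,\lambda_-]$. This interval is thus the set of non-negative solutions of the finitely many inequalities \eqref{kt}. At its right endpoint, an inequality with $\Lambda(x)<\mu$ must be tight. At its left endpoint, if that is positive, an inequality with $\Lambda(x)>\mu$ must be tight. These give $x_-$ and $x_+$.

\section{Proof of Lemma \ref{gauss}}\label{appB}
By \eqref{eh}, $n(\hat P\Lambda-\mu)\le R_n$. Summing \eqref{dx} along the codeword and using \eqref{gold} gives
\begin{equation}\label{gam}
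\Gamma\ge\Delta(U_n-L_n)+nD(\hat PW\|Q^*).
\end{equation}
The first three absolute moments of $\log(W(Y|X)/PW(Y))$ under $P\times W$ are bounded uniformly in $P$, because $s|\log s|^3$ is bounded on $[0,1]$. So $V(P)$ is bounded. It is also smooth where $PW\ge Q^*/2$. By (A2), $|V(P)-V|\le K\,\mathrm{dist}(P,\Pi)$ for all $P$.

By \eqref{gold}, $\Pi$ is the polytope of distributions with $PW=Q^*$, $Pd\ge C$ and $P\Lambda\le\mu$. Hoffman's theorem \cite{Hof} states that the distance to a non-empty polyhedron is at most a constant times the total violation of its defining inequalities. For $\hat P$, the first violation is at most $\sqrt{2\Gamma/n}$, by \eqref{gam} and Pinsker's inequality. The second is at most $(C-I(\hat P;W))^+\le\Gamma/n+K\rho/\sqrt n$. The third is at most $\rho/\sqrt n$. Using the boundedness of $V(P)$ when $\Gamma>n$, we obtain
\begin{equation}\label{eta}
\eta:=|V(\hat P)-V|\le K(\sqrt\Gamma+\rho)/\sqrt n .
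\end{equation}

We may assume that $|u|+\rho\le n^{1/4}$, since otherwise the claimed bound is negative. Given $m$ and $\mathbf E$, the sum $S$ has independent terms, mean $H-\Gamma$ and variance $nV(\hat P)$.

If $\eta>V/2$, then \eqref{eta} forces $\Gamma\ge cn$. So $z$ exceeds the mean of $S$ by at least $cn/2$, and Chebyshev's inequality gives $\Pr[S\le z\,|\,m,\mathbf E]\ge1-K/n$.

If $\eta\le V/2$, let $\theta=\sqrt{V/V(\hat P)}$. Then $\theta\ge1/2$ and $|\theta-1|\le K\eta$. The Berry--Esseen theorem gives $\Pr[S\le z\,|\,m,\mathbf E]\ge\Phi(\theta(u+\Gamma/\sqrt{nV}))-K/\sqrt n$. By \eqref{eta} and the inequality of arithmetic and geometric means,
\[
\theta\Big(u+\frac\Gamma{\sqrt{nV}}\Big)\ge u+\frac\Gamma{2\sqrt{nV}}-\frac{K|u|(\sqrt\Gamma+\rho)}{\sqrt n}\ge u+\frac\Gamma{4\sqrt{nV}}-\frac{K(u^2+\rho^2)}{\sqrt n}.
\]
The lemma follows because $\Phi$ is Lipschitz.

\end{document}
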